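# The Derivative-Free Symmetric Rank-One Method without Hyperplane Projection: A Sharp Step-Length Threshold for Scaled Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free methods for monotone equations usually follow each trial step with a projection onto a separating hyperplane. We ask whether the symmetric rank-one method DFSR1 of Awwal et al. needs this correction. We delete the hyperplane step and the line search, fix the step length $\tau$, absorb the convex constraint into the residual, and scale the residual by a factor $\gamma$. We then find an explicit threshold $\tau^*$, which is positive exactly when the shift $t$ in the secant pair is less than $1$. If $0<\tau<\tau^*$ and $\gamma$ is small enough in terms of the Lipschitz constant and the parameters, the iterates converge on every solvable monotone Lipschitz problem. One function evaluation is used per iteration, and the last-iterate residual is $O(k^{-1/2})$. If $\tau>\tau^*$, the iterates diverge on all sufficiently slow planar rotations. As an application, limited-memory BFGS with a sufficiently large shift is shown to converge with unit steps on solvable unconstrained monotone Lipschitz equations.

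**Keywords:** monotone equations; derivative-free method; symmetric rank-one update; optimistic gradient method; last-iterate convergence

**MSC:** 65H10; 47H05; 90C53; 90C56

## 1. Preliminaries and Motivation

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $A\subseteq\mathbb R^n$ is nonempty, closed and convex, and $P_A$ is the projection onto $A$. We consider maps $V:\mathbb R^n\to\mathbb R^n$ that are monotone and Lipschitz continuous,
$$(x-y)^T(V(x)-V(y))\ge0,\qquad \|V(x)-V(y)\|\le L\|x-y\|, \tag{1}$$
and the problem
$$V(x)=0,\qquad x\in A. \tag{2}$$

The basic obstacle is the rotation $V(x)=(x^{(2)},-x^{(1)})^T$. Here $\|x-\tau V(x)\|^2=(1+\tau^2)\|x\|^2$, so no choice of scalar step lengths gives convergence. Solodov and Svaiter [2] avoid this by using the search direction only to construct a separating hyperplane, onto which the current point is projected. Their device underlies the limited-memory BFGS method of Zhou and Li [3] and recent conjugate gradient methods such as [4]. Jiang and Mokhtari [5] obtain global rates for a quasi-Newton method inside an extragradient scheme. Without such a correction less is known. He et al. [6] prove convergence of restarted Anderson mixing on bilinear games. Shugart and Altschuler [7] treat min-max problems by negative step lengths that differ between the two players.

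Awwal et al. [1] use the hyperplane step in their DFSR1 method. Its direction has the form $-M_kV(x_k)$, where $M_k$ is a multiple of the identity plus a positive semidefinite rank-one term built from
$$(1-t)(x_k-x_{k-1})-(V(x_k)-V(x_{k-1})),\qquad t>0 .$$
Their convergence proof, which gives no rate, uses the direction only through descent and boundedness. A symmetric matrix cannot approximate the Jacobian of a rotation, so the rank-one term might appear useless against this obstacle. We ask whether it can, on the contrary, *replace the hyperplane step*. Our contributions are as follows.

1. For $t<1$ it can. Under (1) and solvability, the fixed-step iteration converges when $\tau$ is below an explicit threshold and the residual is scaled down sufficiently (Theorem 1).
2. In that regime the last-iterate residual is $O(k^{-1/2})$, and convergence is linear under strong monotonicity or a global error bound (Theorem 1 and Corollary 1).
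3. Neither the threshold nor the exponent $1/2$ can be improved. For $t\ge1$, every step length fails on some rotation (Theorem 2).
4. The same analysis gives the thresholds of the shifted classical SR1, memoryless BFGS and limited-memory BFGS updates. It also shows that shifted spectral gradient steps, and a range of Dai–Liao steps, fail without the correction (Section 4).

We know of no earlier convergence theorem on the whole class (1) for an uncorrected, fixed-step quasi-Newton iteration.

The closest earlier analysis concerns Popov's optimistic method [8]. Its $O(k^{-1/2})$ last-iterate rate under (1) was proved by Gorbunov, Taylor and Gidel [9] and by Cai, Oikonomou and Zheng [10]. That method combines residuals with fixed coefficients, whereas the coefficients of DFSR1 depend nonlinearly on the trajectory. Our main work is to show that DFSR1 is an optimistic method with momentum, up to errors that are summable for every starting point.

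From [9] we take the idea of applying monotonicity at points that the algorithm never visits. The last step of the proof is a quasi-Fejér argument [11]. Links between Newton-like dynamics and optimistic steps appear in [12,13], and an optimistic reading of multi-term directions appears in [14].

Section 2 presents the method and its convergence. Section 3 proves sharpness, Section 4 treats other updates, and Section 5 concludes.

## 2. The Plain DFSR1 Method and Its Convergence

**Assumption 1.** *The map $V$ satisfies (1), and the solution set $Z$ of (2) is nonempty.*

For $\gamma>0$, define
$$F(x)=\gamma\big(V(x)+x-P_A(x)\big). \tag{3}$$
Since $I-P_A$ is monotone and nonexpansive, $F$ is monotone and Lipschitz continuous. We write $\Lambda$ for a Lipschitz constant of $F$. One may always take $\Lambda=\gamma(L+1)$, and $\Lambda=\gamma L$ if $A=\mathbb R^n$. For $\hat x\in Z$, monotonicity and the projection inequality give
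$$(x-\hat x)^TF(x)\ge\gamma\|x-P_A(x)\|^2. \tag{4}$$
Hence the zero set of $F$ is exactly $Z$.

Put $g_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Following [1], for $k\ge1$ let
$$\bar y_{k-1}=y_{k-1}+ts_{k-1},\qquad \bar u_k=s_{k-1}-\bar y_{k-1},\qquad \Delta_k=\max\{\bar y_{k-1}^Ts_{k-1},\|\bar y_{k-1}\|^2\},$$
$$\lambda_k=\frac{\|s_{k-1}\|^2}{\bar y_{k-1}^Ts_{k-1}},\qquad \mu_k=c-\frac{(\bar u_k^Tg_k)^2}{\Delta_k\|g_k\|^2},\qquad M_k=\max\{\mu_k,\lambda_k\}I+\frac{\bar u_k\bar u_k^T}{\Delta_k}. \tag{5}$$

> **Algorithm 1: Plain DFSR1.**
>
> **Input:** $x_0\in\mathbb R^n$ and $t,c,\tau,\gamma>0$. Set $k=0$ and $M_0=I$.
>
> **Step 1:** Evaluate $g_k=F(x_k)$. If $g_k=0$, stop.
>
> **Step 2:** If $k\ge1$, define $M_k$ by (5).
>
> **Step 3:** Set $x_{k+1}=x_k-\tau M_kg_k$, increase $k$ by one, and go to Step 1.

**Remark 1.** The vector $-M_kg_k$ is the direction of [1, Equation (23)], applied to $F$. Since $\bar y_{k-1}^Ts_{k-1}\ge t\|s_{k-1}\|^2$, each $M_k$ is well defined, symmetric and positive definite. An iteration costs one evaluation of $V$, one of $P_A$, and $O(n)$ further operations.

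We isolate the properties of (5) that matter, so that other rules for $M_k$ can be used in Step 2. For $k\ge1$ and a fixed integer $m\ge1$, set
$$\Pi_k=\frac{s_{k-1}s_{k-1}^T}{\|s_{k-1}\|^2},\quad r_k=\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2},\quad \varepsilon_k=\max_{\max\{0,k-m\}\le j<k}\frac{\|y_j\|}{\|s_j\|},\quad \chi_k=\frac{\|(I-\Pi_k)g_k\|}{\|g_k\|}.$$
Then $0\le r_k\le\varepsilon_k\le\Lambda$ and $\chi_k\le1$.

**Definition 1.** Let $\theta>0$, $\theta+2\rho>0$ and $\nu\in\mathbb R$. A rule has *type* $(\theta,\rho,\nu)$ if there are constants $K$, $m$ and $\bar\Lambda\in(0,1]$ with the following property. Whenever $\Lambda\le\bar\Lambda$ and $s_0,\dots,s_{k-1},g_k$ are nonzero, $M_k$ is defined and
$$\|M_k-\theta I-\rho\Pi_k\|\le K(\varepsilon_k+\chi_k^2), \tag{6}$$
$$\|M_ks_{k-1}-(\theta+\rho)s_{k-1}+\nu y_{k-1}\|\le K(r_k+\varepsilon_k^2+\chi_k^2)\|s_{k-1}\|. \tag{7}$$
The *threshold* of the rule is
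$$\tau^*=\frac{2\nu}{(\theta+\rho)(\theta+2\rho)}. \tag{8}$$

**Lemma 1.** *Let $\Delta=\max\{t,t^2\}$. The rule (5) has type*
$$\rho=\frac{(1-t)^2}{\Delta},\qquad \nu=\frac{1-t}{\Delta},\qquad \theta=\max\Big\{\frac1t,\ c-\rho\Big\},$$
*with $m=\bar\Lambda=1$ and $K$ depending only on $t$.*

**Proof.** By homogeneity we may take $\|s_{k-1}\|=\|g_k\|=1$. Drop the indices, and put $\alpha=1-t$ and $e=r+\varepsilon^2+\chi^2\le2(\varepsilon+\chi^2)$. Then $\bar u=\alpha s-y$, $\lambda_k=1/t+O(e)$, and
$$\Delta\le\Delta_k=\max\{t+r,\ t^2+2tr+\varepsilon^2\}=\Delta+O(e).$$
Write $g=\beta s+g^\perp$ with $g^\perp\perp s$, so that $\beta^2=1-\chi^2$ and $\|g^\perp\|=\chi$. Then
$$\bar u^Tg=\beta(\alpha-r)-y^Tg^\perp=\alpha\beta+O(e).$$
Hence $\mu_k=c-\rho+O(e)$ and $\max\{\mu_k,\lambda_k\}=\theta+O(e)$. Finally,
$$\bar u\bar u^T=\alpha^2\Pi+O(\varepsilon),\qquad \bar u\bar u^Ts=(\alpha-r)(\alpha s-y)=\alpha^2s-\alpha y+O(r).$$
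These estimates give (6) and (7). □

**Remark 2.** For DFSR1, $\tau^*>0$ exactly when $t<1$. If $t<1$ and $c\le1/t$, then
$$\tau^*=\frac{2t(1-t)}{\big(1+(1-t)^2\big)\big(1+2(1-t)^2\big)}.$$
The values $t=0.01$ and $c=0.1$ used in [1] give $\tau^*\approx0.00338$.

From now on, fix a rule of type $(\theta,\rho,\nu)$ and a step length $\tau>0$, and assume $g_0\ne0$. The letter $C$ denotes positive constants that depend only on $\theta,\rho,\nu,K,m,\bar\Lambda,\tau$, and the same applies to $O(\cdot)$. "$\Lambda$ is small" means that $\Lambda$ is below a positive number depending only on these data. In particular, nothing depends on $n$, $F$ or $x_0$.

Define
$$b=\tau(\theta+\rho),\qquad \kappa=\frac{\rho}{\theta+\rho},\qquad \delta=\frac{\nu}{\theta+\rho},\qquad \eta=\frac{\delta-\kappa b}{1-\kappa},\qquad w_k=s_k+bg_k .$$
Then $b>0$, $|\kappa|<1$, and
$$2\eta-b=\frac{(\theta+\rho)(\theta+2\rho)}{\theta}\,(\tau^*-\tau). \tag{9}$$

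**Lemma 2.** *If $\Lambda$ is small, then no $g_k$ or $s_k$ vanishes, and*
$$C^{-1}\|g_k\|\le\|s_k\|\le C\|g_k\|,\qquad \tfrac12\|g_k\|\le\|g_{k+1}\|\le2\|g_k\|\qquad(k\ge0), \tag{10}$$
$$\|w_k\|+\|y_k\|\le C\Lambda\|g_k\|\qquad(k\ge1). \tag{11}$$

**Proof.** Since $|\kappa|<1$, we can fix $B\ge2\tau$ such that $B_1:=|\kappa|B+2\tau K/b+2b<B$. Take $\Lambda\le\bar\Lambda$ so small that
$$B\Lambda\le\tfrac12,\qquad B^2\Lambda\le1,\qquad B_1\le B(1-2b\Lambda).$$
We show by induction that $\chi_k\le B\Lambda$ for $k\ge1$.

As $s_0=-\tau g_0$, we have $\|y_0\|\le\tau\Lambda\|g_0\|$ and $(I-\Pi_1)g_1=(I-\Pi_1)y_0$. This gives (10) for $k=0$, and $\chi_1\le2\tau\Lambda\le B\Lambda$.

Suppose $\chi_k\le B\Lambda$, so that $\chi_k^2\le\Lambda$. The identity
$$w_k=\tau\rho(I-\Pi_k)g_k-\tau(M_k-\theta I-\rho\Pi_k)g_k$$
and (6) yield
$$\|w_k\|\le(b|\kappa|B+2\tau K)\Lambda\|g_k\|\le\tfrac b2\|g_k\|.$$
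Thus $\frac b2\|g_k\|\le\|s_k\|\le2b\|g_k\|$ and $\|y_k\|\le2b\Lambda\|g_k\|\le\frac12\|g_k\|$. This proves (10) and (11) at index $k$. Since $(I-\Pi_{k+1})g_{k+1}=(I-\Pi_{k+1})(w_k/b+y_k)$, we also get $\chi_{k+1}\le B_1\Lambda/(1-2b\Lambda)\le B\Lambda$. □

By (10), the norms $\|g_j\|$ and $\|s_j\|$ are comparable to $\|g_k\|$ whenever $|j-k|\le m+1$. We use this without further comment. Put $k_0=m+1$ and
$$d_k=y_k^Ts_k+\|y_k\|^2+\|w_k\|^2,\qquad D_k=\sum_{j=k-m}^kd_j\quad(k\ge k_0).$$
All three terms of $d_k$ are nonnegative. By Lemma 2, $d_k\le C\Lambda\|g_k\|^2$ for $k\ge1$, and $D_k\le C\Lambda\|g_k\|^2$ for $k\ge k_0$.

**Lemma 3.** *If $\Lambda$ is small, then for $k\ge k_0$,*
$$w_{k+1}=\kappa w_k+(1-\kappa)(f_k-\eta y_k),\qquad\text{where}\quad\|f_k\|\le C\frac{D_k}{\|g_k\|}. \tag{12}$$

**Proof.** For $k\ge m$, let $v_k=s_k+bg_{k+1}=w_k+by_k$. Then
$$s_{k+1}=(\theta+\rho)^{-1}M_{k+1}(s_k-v_k).$$
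Apply (7) to $M_{k+1}s_k$ and (6) to $M_{k+1}v_k$, and add $bg_{k+1}$ to both sides. This gives
$$w_{k+1}=\kappa(I-\Pi_{k+1})v_k-\delta y_k+e_k, \tag{13}$$
$$\|e_k\|\le C(r_{k+1}+\varepsilon_{k+1}^2+\chi_{k+1}^2)\|s_k\|+C(\varepsilon_{k+1}+\chi_{k+1})\|v_k\|.$$
Let $E_k=\sum_{j=k-m+1}^kd_j$. We have $\|v_k\|^2\le CE_k$ and $b\chi_{k+1}\|g_{k+1}\|=\|(I-\Pi_{k+1})v_k\|\le\|v_k\|$. Hence
$$r_{k+1}+\varepsilon_{k+1}^2+\chi_{k+1}^2\le C\frac{E_k}{\|g_k\|^2},\qquad\text{and so}\qquad \|e_k\|\le C\frac{E_k}{\|g_k\|}.$$

It remains to bound $\Pi_{k+1}v_k$. Let $k\ge k_0$, so that $E_k,E_{k-1}\le D_k$. Equation (13) at index $k-1$ gives
$$s_{k-1}^Tw_k=-\delta y_{k-1}^Ts_{k-1}+s_{k-1}^Te_{k-1}.$$
Since $s_k-s_{k-1}=w_k-v_{k-1}$, it follows that
$$s_k^Tv_k=by_k^Ts_k+(w_k-v_{k-1})^Tw_k-\delta y_{k-1}^Ts_{k-1}+s_{k-1}^Te_{k-1}.$$
Each term is at most $CD_k$ in absolute value. Therefore $\|\Pi_{k+1}v_k\|\le CD_k/\|g_k\|$. Now (12) follows from (13) with $f_k=(e_k-\kappa\Pi_{k+1}v_k)/(1-\kappa)$. □

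**Remark 3.** Equation (12) can be rewritten as
$$s_{k+1}=\kappa s_k-\tau\theta g_{k+1}-\delta(g_{k+1}-g_k)+(1-\kappa)f_k .$$
If $\delta>0$, this is an optimistic step with momentum and error. For DFSR1, $\delta$ has the sign of $1-t$.

Introduce two auxiliary sequences,
$$\xi_k=x_k+\frac{w_k}{1-\kappa},\qquad \zeta_k=\xi_k+\eta g_k .$$
For $k\ge k_0$, Equation (12) gives
$$\xi_{k+1}-\xi_k=-bg_k-\eta y_k+f_k,\qquad \zeta_{k+1}=\zeta_k-bg_k+f_k. \tag{14}$$
Let $\hat x\in Z$. Using (11) and $\|g_k\|\le\Lambda\|x_k-\hat x\|$, we obtain for $k\ge k_0$
$$\|\zeta_k-\hat x\|=(1+O(\Lambda))\|x_k-\hat x\|, \tag{15}$$
$$\|\zeta_k-bg_k-\hat x\|^2=\|\zeta_k-\hat x\|^2-2bg_k^T(x_k-\hat x)-\big(b(2\eta-b)+O(\Lambda)\big)\|g_k\|^2. \tag{16}$$

So far $\tau$ has been arbitrary. The next lemma uses the threshold to make the errors summable.

**Lemma 4.** *If $\tau<\tau^*$ and $\Lambda$ is small, then for every $i\ge k_0$,*
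$$\sup_{k\ge i}\|g_k\|^2+\sum_{k\ge i}d_k\le C\|g_i\|^2,\qquad \sum_{k\ge i}\|f_k\|\le C\|g_i\|. \tag{17}$$

**Proof.** Fix $N\ge i$ and write
$$G=\|g_i\|^2,\quad S=\sum_{k=i}^Nd_k,\quad Y=\sum_{k=i}^N\|y_k\|^2,\quad W=\sum_{k=i}^{N+1}\|w_k\|^2,\quad \Phi=\sum_{k=i}^N\|f_k\|^2 .$$

*Reduction to a bound on $Y$.* We have $\sum_{k=i}^ND_k\le C(S+G)$ and $\|f_k\|^2\le C\Lambda D_k$. Hence $\Phi\le C\Lambda(S+G)$. Minkowski's inequality applied to (12) gives
$$\sqrt W\le\|w_i\|+|\kappa|\sqrt W+C\sqrt Y+C\sqrt\Phi,$$
so $W\le C(G+Y+\Lambda S)$. Next, $bg_k=w_k-s_k$ implies
$$\|g_{k+1}\|^2-\|g_k\|^2=\frac2b\,(y_k^Tw_k-y_k^Ts_k)+\|y_k\|^2 .$$
Summing this identity gives
$$\|g_{N+1}\|^2+S\le C(G+Y+W)\le C(G+Y+\Lambda S).$$
For small $\Lambda$ the last term can be absorbed, and we obtain
$$\|g_{N+1}\|^2+S+W\le C(G+Y),\qquad \Phi\le C\Lambda(G+Y). \tag{18}$$

*The bound on $Y$.* Set
$$h_k=F(\xi_k)-g_k,\qquad z_k=F(\xi_{k+1})-F(\xi_k)=y_k+h_{k+1}-h_k .$$
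Then $\|h_k\|\le C\Lambda\|w_k\|$. Monotonicity at the pair $\xi_k,\xi_{k+1}$, together with (14), gives $bz_k^Tg_k\le z_k^T(f_k-\eta y_k)$. By (9), $\sigma:=2\eta/b-1$ is positive. Therefore
$$\begin{aligned}\|F(\xi_{k+1})\|^2-\|F(\xi_k)\|^2&=2z_k^Tg_k+2z_k^Th_k+\|z_k\|^2\\&\le\frac2b z_k^T(f_k-\eta y_k)+2z_k^Th_k+\|z_k\|^2\\&\le-\frac\sigma2\|y_k\|^2+C\big(\|h_k\|^2+\|h_{k+1}\|^2+\|f_k\|^2\big).\end{aligned}$$
In the last line, the terms quadratic in $y_k$ total $-\sigma\|y_k\|^2$, and Young's inequality handles the cross terms. Summing and using (18),
$$\frac\sigma2Y\le\|F(\xi_i)\|^2+C\Lambda^2W+C\Phi\le CG+C\Lambda(G+Y).$$
Thus $Y\le CG$ for small $\Lambda$. Since the constants do not depend on $i$ or $N$, (18) proves the first part of (17).

*Summability.* Let $T_k=\sum_{j\ge k}D_j$. The first part gives $T_k\le C\|g_k\|^2$ for every $k\ge k_0$. If $T_k=0$, then $f_k=0$. Otherwise,
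$$\|f_k\|\le C\frac{T_k-T_{k+1}}{\sqrt{T_k}}\le2C\big(\sqrt{T_k}-\sqrt{T_{k+1}}\big).$$
The sum over $k\ge i$ telescopes and is at most $C\|g_i\|$. □

**Theorem 1.** *Let the rule have type $(\theta,\rho,\nu)$, and let $0<\tau<\tau^*$. There are $\Lambda_0,C>0$, depending only on $\tau$ and the constants in Definition 1, with the following property. If Assumption 1 holds and $\Lambda\le\Lambda_0$, then for every $x_0$ the sequence $\{x_k\}$ converges to a solution of (2). Moreover, for all $\hat x\in Z$ and $0\le i\le k$,*
$$\|g_k\|\le C\|g_i\|,\qquad \|x_k-\hat x\|\le C\|x_i-\hat x\|, \tag{19}$$
$$\sum_{j\ge i}\big(\|g_j\|^2+g_j^T(x_j-\hat x)\big)\le C\|x_i-\hat x\|^2, \tag{20}$$
$$\|F(x_k)\|\le\frac{C\operatorname{dist}(x_0,Z)}{\sqrt{k+1}}. \tag{21}$$
*In particular, this holds for Algorithm 1 whenever $0<t<1$, $0<\tau<\tau^*$ and $\gamma\le\Lambda_0/(L+1)$.*

**Proof.** First let $i\ge k_0$. The first inequality in (19) is part of Lemma 4. Put
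$$a_k=\|\zeta_k-\hat x\|,\qquad q_k=2bg_k^T(x_k-\hat x)+\tfrac12b(2\eta-b)\|g_k\|^2 .$$
Both terms of $q_k$ are nonnegative. For small $\Lambda$, (16) gives $\|\zeta_k-bg_k-\hat x\|^2\le a_k^2-q_k$. By (14),
$$a_{k+1}\le a_k+\|f_k\|,\qquad a_{k+1}^2\le a_k^2-q_k+2a_k\|f_k\|+\|f_k\|^2 .$$
Lemma 4 gives $\sum_{k\ge i}\|f_k\|\le C\|x_i-\hat x\|$. The first recursion and (15) now prove the second inequality in (19). Summing the second recursion proves (20).

By Lemma 2, each of the first $k_0$ steps multiplies $\|g_k\|$ and $\|x_k-\hat x\|$ by at most $2$. Also, the $j$th summand in (20) is at most $C\|x_j-\hat x\|^2$. Hence (19) and (20) hold for all $i\ge0$. Combining them gives
$$(k-i+1)\|g_k\|^2\le C\sum_{j=i}^k\|g_j\|^2\le C\operatorname{dist}(x_i,Z)^2, \tag{22}$$
which contains (21).

Finally, $\{x_k\}$ is bounded and $g_k\to0$, so it has a cluster point $\hat x\in Z$. Applying (19) with $i$ running along a subsequence that converges to $\hat x$ shows that $x_k\to\hat x$. □

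**Corollary 1.** *Under the hypotheses of Theorem 1, let $R=\operatorname{dist}(x_0,Z)$.*

*(i) The feasible points $P_A(x_k)$ converge to the same solution, and*
$$\sum_{k\ge0}\|V(P_A(x_k))\|^2\le C\big(\gamma^{-2}+(L+1)^2\gamma^{-1}\big)R^2 .$$

*(ii) If $V$ is strongly monotone with modulus $\mu>0$, every block of $\lceil C/(\gamma\mu)\rceil$ iterations at least halves the distance to the solution.*

*(iii) If $\operatorname{dist}(x,Z)\le\Gamma\|F(x)\|$ for all $x$, every block of $\lceil C\Gamma^2\rceil$ iterations at least halves $\|F(x_k)\|$.*

**Proof.** For (i), use the continuity of $P_A$ and the inequality
$$\|V(P_A(x))\|\le\gamma^{-1}\|F(x)\|+(L+1)\|x-P_A(x)\|,$$
together with (4) and (20). For (ii), we have $g_j^T(x_j-\hat x)\ge\gamma\mu\|x_j-\hat x\|^2$. Thus (19) and (20) give
$$(k-i+1)\|x_k-\hat x\|^2\le\frac{C}{\gamma\mu}\|x_i-\hat x\|^2 .$$
Part (iii) follows from (22). □

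**Remark 4.** Algorithm 1 can be used without knowing $L$ or $\Lambda_0$. Fix $t<1$ and $\tau<\tau^*$. For $j=0,1,\dots$, run it from $x_0$ with $\gamma=2^{-j}$, and abandon the run once $\sum_k\|g_k\|^2>2^j$. By (20), no run with $2^{-j}(L+1)\le\Lambda_0$ and $2^j\ge CR^2$ is abandoned, so there are finitely many runs. Run $j$ contains at most $8^j\epsilon^{-2}+1$ points with $\|V(x)+x-P_A(x)\|>\epsilon$. This residual therefore reaches $\epsilon$ within $O(\epsilon^{-2})$ evaluations, with a constant that now also depends on $L$ and $R$.

## 3. Sharpness on a Test Problem

We now determine how the method behaves on slow rotations.

**Theorem 2.** *Let the rule have type $(\theta,\rho,\nu)$. Let $\tau>0$, $A=\mathbb R^2$, $F(x)=\omega(x^{(2)},-x^{(1)})^T$ and $x_0\ne0$.*

*(i) If $\tau>\tau^*$, then $\|x_k\|\to\infty$ geometrically for every sufficiently small $\omega>0$.*

*(ii) If $\tau<\tau^*$, then for every sufficiently large $N$ the choice $\omega=N^{-1/2}$ gives $\|F(x_N)\|\ge\|x_0\|/(C\sqrt N)$.*

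**Proof.** Here $\Lambda=\omega$, $\hat x=0$, $\|g_k\|=\omega\|x_k\|$ and $g_k^Tx_k=y_k^Ts_k=0$. Lemmas 2 and 3 and Equations (14)–(16) hold for every $\tau>0$ once $\omega$ is small. Since the terms $y_j^Ts_j$ vanish, (11) gives $D_k\le C\omega^2\|g_k\|^2$. Hence $\|f_k\|\le C\omega^3\|x_k\|$. It follows from (14)–(16) that
$$\|\zeta_{k+1}\|^2=\big(1-b(2\eta-b)\omega^2+O(\omega^3)\big)\|\zeta_k\|^2\qquad(k\ge k_0). \tag{23}$$
Moreover, (10) and (15) give $\|\zeta_{k_0}\|\ge\|x_0\|/C$.

If $\tau>\tau^*$, then (9) shows that the factor in (23) is bounded below by a constant greater than $1$ for each small $\omega$. This proves (i). In case (ii) the factor is at least $1-C/N$. Thus $\|x_N\|\ge\|x_0\|/C$, and the claim follows. □

Consequently, if $\tau>\tau^*$, then for *every* $\gamma,L>0$ there is a map satisfying Assumption 1 on which Algorithm 1 diverges. When $t\ge1$, this covers every step length.

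**Remark 5.** For fixed $\tau$, some bound on $\Lambda$ is necessary. Take $n=1$ and $F(x)=\Lambda x$. For large $\Lambda$, the rule (5) gives $M_k\ge(1-t-\Lambda)^2/(t+\Lambda)^2\ge\frac12$. Then $|1-\tau M_k\Lambda|\ge2$ for all $k\ge1$ once $\Lambda$ is large enough.

## 4. Application to Other Updates

Theorems 1 and 2 apply to any rule whose type is known. For rules that satisfy the shifted secant equation, condition (7) is automatic.

**Lemma 5.** *Suppose that $M_k\bar y_{k-1}=s_{k-1}$, and that (6) holds with $\rho=1/t-\theta$, where $0<\theta t<2$. Then the rule has type $(\theta,1/t-\theta,\theta/t)$, and*
$$\tau^*=\frac{2\theta t}{2-\theta t}.$$

**Proof.** We have $\theta+2\rho=2/t-\theta>0$. Dropping indices, the secant equation and (6) give
$$tMs=s-My=s-\theta y-\rho\Pi y+O\big((\varepsilon+\chi^2)\|y\|\big).$$
Since $\|\Pi y\|=r\|s\|$ and $\|y\|\le\varepsilon\|s\|$, this is (7) with $\nu=\theta/t$. The threshold follows from (8). □

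We now identify the types of several standard rules; see [15] for the quasi-Newton formulas. Indices are again omitted.

**Classical memoryless SR1.** Let $M=I+\bar u\bar u^T/(\bar u^T\bar y)$, with $0<t<2$ and $t\ne1$. The denominator equals $(t(1-t)+O(\varepsilon))\|s\|^2$, so it cannot vanish when $\Lambda$ is small. Also $M=I+(1/t-1)\Pi+O(\varepsilon)$. Lemma 5 applies with $\theta=1$.

**Memoryless and limited-memory BFGS.** One update is
$$\mathcal B(M)=Q^TMQ+\frac{ss^T}{\bar y^Ts},\qquad Q=I-\frac{\bar ys^T}{\bar y^Ts}=I-\Pi+O(\varepsilon).$$
It satisfies $\mathcal B(M)\bar y=s$ and
$$\mathcal B(\theta I+O(\varepsilon))=\theta(I-\Pi)+\Pi/t+O(\varepsilon).$$
Hence Lemma 5 applies to $\mathcal B(\theta I)$ when $0<\theta t<2$.

For $\theta=1/t$, each update maps $I/t+O(\varepsilon)$ to a matrix of the same form. The limited-memory matrix is obtained by at most $m$ such updates, with the most recent pair used last. Its initial matrix may be $I/t$ or the customary $(\bar y^Ts/\|\bar y\|^2)I=I/t+O(\varepsilon)$. Therefore Lemma 5 applies with $\theta=1/t$, and with $K$ depending only on $m$ and $t$.

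**Spectral gradient and Dai–Liao directions.** For $M=\lambda_kI$, we have $M=I/t+O(r)$. The shifted Dai–Liao direction [16] with parameter $a>t/2$ corresponds to $M=I-s(\bar y-as)^T/(\bar y^Ts)$. This matrix satisfies $M=I+(a/t-1)\Pi+O(\varepsilon)$ and $Ms=as/(t+r)$. In both cases $\nu=0$, so by Theorem 2 every constant step length fails on slow rotations.

**Table 1.** Types and thresholds, with the shifted pair $(s,y+ts)$ used throughout.

| Rule | $(\theta,\rho,\nu)$ | $\tau^*$ |
|---|---|---|
| DFSR1 | Lemma 1 | (8); positive exactly when $t<1$ |
| Classical memoryless SR1, $0<t<2$, $t\ne1$ | $(1,\ 1/t-1,\ 1/t)$ | $2t/(2-t)$ |
| Memoryless BFGS from $\theta I$, $0<\theta t<2$ | $(\theta,\ 1/t-\theta,\ \theta/t)$ | $2\theta t/(2-\theta t)$ |
| Limited-memory BFGS as above | $(1/t,\ 0,\ 1/t^2)$ | $2$ |
| Spectral gradient | $(1/t,\ 0,\ 0)$ | $0$ |
| Dai–Liao, $a>t/2$ | $(1,\ a/t-1,\ 0)$ | $0$ |

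The limited-memory threshold exceeds $1$, which gives a result for unit steps and the unscaled map $V$.

**Corollary 2.** *For every memory length $m\ge1$ there is a constant $C_m$ with the following property. Let Assumption 1 hold with $A=\mathbb R^n$, and let $t>0$ satisfy $t\ge C_mL$. Set*
$$x_1=x_0-V(x_0)/t,\qquad x_{k+1}=x_k-M_kV(x_k)\quad(k\ge1),$$
*where $M_k$ is the limited-memory BFGS matrix described above, formed from the pairs $(s_j,\ V(x_{j+1})-V(x_j)+ts_j)$. Then $\{x_k\}$ converges to a zero of $V$, and*
$$\|V(x_k)\|\le\frac{C_m\,t\operatorname{dist}(x_0,Z)}{\sqrt{k+1}}.$$

**Proof.** Replacing $V$ by $V/t$ and the shift $t$ by $1$ multiplies each $M_k$ by $t$ and leaves the iterates unchanged. Apply Theorem 1 with shift $1$, $\gamma=1/t$, $\Lambda=L/t$ and $\tau=1<\tau^*=2$. □

## 5. Conclusions

For $t<1$, the rank-one term of DFSR1 damps rotation. Once the residual is scaled down sufficiently, any constant step length below (8) makes the hyperplane step and the line search unnecessary. Step lengths above (8) fail, and for $t\ge1$ all step lengths fail. The same criterion shows that shifted limited-memory BFGS can dispense with the correction, while the spectral gradient and Dai–Liao rules in Table 1 cannot.

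We have not computed $\Lambda_0$, and we make no claim about practical speed. Two questions remain open here: the borderline case $\tau=\tau^*$, and whether a smaller $\tau$ can replace the scaling by $\gamma$ when $L$ is large.
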